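# Shadow Prices Are Nearly Minimax Optimal in Marketplace Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a platform matches supply and demand by linear programming, the two arms of an A/B test compete for the same supply, and the usual estimate of the global treatment effect is biased. Bright, Delarue and Lobel proposed comparing the shadow prices of the two arms instead. We determine how accurate this estimator is in finite markets, and how accurate any method can be. Consider a market with $n$ expected requests, a treatment that changes each arrival rate by at most a fraction $\delta$, and an overall demand level that is uncertain within a range of relative width $\gamma$. On every flow network, with any number of types, the shadow price estimator has error $O(\sqrt n+\delta^2n/(\gamma+\delta))$. For fixed $\gamma>0$ its bias is therefore of second order, and ordinary confidence intervals are valid when $\delta=o(n^{-1/4})$. We prove that no estimator improves on this rate by more than a polylogarithmic factor, under any design that fixes treatment probabilities in advance. This includes cluster randomization. For metrics that the platform does not optimize, we prove that first-order error is unavoidable, again up to logarithms. The positive results rest on one fact: because demand units are substitutes, uncertainty about a single scalar smooths the value of the market in every direction.

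## 1 Introduction

Suppose a ride-hailing platform tests a feature that raises request rates by two percent. The additional treated riders take drivers who would have served control riders, so a comparison of the two groups overstates the gain from a launch. This error is of the same order as the effect being measured, and it does not shrink as the market grows.

Bright, Delarue and Lobel (2022), henceforth BDL, observed that a platform which matches by linear programming can correct for this competition. Their *shadow price* (SP) estimator credits each request with its marginal contribution to the optimal matching. They prove that, under sign and symmetry conditions, it is less biased than the standard estimator in a fluid limit where every type of user is abundant. In a finite market, they prove that it is unbiased for the derivative of value with respect to the treated fraction.

Three questions remain for a platform that wants to act on the estimate. First, how far is this derivative from the effect of a launch? The answer depends on the curvature of the value of a large random linear program, in which nearly every request may be its own type. Second, how should confidence intervals be computed, given that each shadow price depends on all arrivals? Third, would a more elaborate estimator or design do better?

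We answer these questions in the general network flow model of BDL. Let $n$ be the expected number of requests, and let $\delta$ bound the relative change in each arrival rate, so that the treatment effect is at most $\delta n$. We allow all demand rates to be multiplied by a common level, drawn uniformly from $[1-\gamma,1]$. Our central result is that the minimax error for the global treatment effect is

$$\sqrt n+\frac{\delta^2n}{\gamma+\delta}\tag{1}$$

up to a polylogarithmic factor, and that a 50–50 A/B test analyzed with shadow prices attains (1).

Our first main result is the inequality behind the upper bound. On average over demand levels, the error from linearizing the value of the market is at most a Kullback–Leibler divergence between arrival processes. The bound does not involve the network, the number of types or the supply. For fixed $\gamma>0$, the SP estimator thus has bias $O(\delta^2n)$. The standard estimator and BDL's Two-LP estimator can both have bias of order $\delta n$.

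Our second main result is a finite-sample error bound and a central limit theorem. When $\delta=o(n^{-1/4})$, the platform may treat shadow prices as ordinary user outcomes and run a standard two-sample test. A platform that prefers not to model the demand level as random can create the required variation offline, by deleting requests from its logs. It then obtains the same guarantees for the effect averaged over nearby demand levels.

Our third main result is the matching lower bound. It covers every estimator and every design that chooses a treatment probability for each type before demand arrives. It also shows that variation in the level is needed: at $\gamma=0$, no method has worst-case error much below $\delta n$.

Finally, we consider secondary metrics, which the platform tracks but does not optimize. BDL extend their estimator to such metrics without a bias guarantee. We show that no second-order guarantee is possible for any estimator, whatever the value of $\gamma$. The guarantee returns if the effect is averaged over a range of weights on that metric in the objective.

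## 2 Related Literature

Much of the literature on marketplace interference changes the design, for example through cluster randomization (Ugander et al. 2013) or two-sided randomization (Bajari et al. 2021, Johari et al. 2022). Recent work on booking markets includes Chawla and Syrgkanis (2026) and Johari and Murthy (2026). Kandiros et al. (2026) develop a minimax theory for experiments with a given interference graph. In a matching market, any unit can affect any other, and the useful structure comes from the linear program.

A second stream corrects the estimator using a model of the market. Wager and Xu (2021), Munro et al. (2025) and Arkhangelsky and Rutgers (2025) study marginal effects in equilibrium. Farias et al. (2022) obtain second-order bias for Markov chains under a mixing condition. Liao et al. (2024) remove first-order bias in pacing equilibria, assuming smoothness and strict complementary slackness.

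After BDL, the closest work is Munro (2025), who gives efficient inference on global effects in cutoff mechanisms. That result allows large treatments and general outcomes. It requires a fixed number of goods, unique cutoffs, and a smooth demand system with a well-conditioned Jacobian. We consider small treatments and need none of these conditions.

Several of our tools are borrowed. That demands in a flow problem are substitutes is due to Shapley (1962) and Gale and Politof (1981). Bassamboo et al. (2010) show that arrival-rate uncertainty makes fluid approximations of queues unusually accurate. Our use of a random level is also in the spirit of smoothed analysis (Spielman and Teng 2004), although we perturb one number rather than every coefficient. Controlling the fluctuations of a derivative by a finite difference is standard in statistical mechanics (e.g., Chatterjee 2015). Our lower bound uses two priors with matching low-order moments, as in Cai and Low (2011).

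## 3 The Model

### 3.1 The Platform

We use the generalized matching model of BDL. A finite directed network has a source for each supply type $j$, a sink for each demand type $i$, and any number of intermediate nodes. Each arc has a value and an integer capacity. Arcs that join a source directly to a sink may be uncapacitated, so bipartite matching is a special case. We choose units so that every source-to-sink path has value at most one.

Let $\Phi(d,s)$ be the largest value of a flow that delivers at most $d_i$ units to each sink $i$ and draws at most $s_j$ units from each source $j$. Supply $S$ has independent Poisson coordinates with means $\pi_j$. For a vector $\nu$ of demand rates, define

$$F(\nu)=\mathbb E\,[\Phi(D,S)],$$

where the $D_i\sim\text{Poisson}(\nu_i)$ are independent of each other and of $S$. We work with total values and take no fluid limit.

### 3.2 The Experimental Setting

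At *demand level* $\theta\in(0,1]$, the demand rates are $\theta\lambda$ under global control and $\theta(\lambda+\beta)$ under global treatment.

**Definition 1.** The global treatment effect at level $\theta$ is $\Delta(\theta)=F(\theta(\lambda+\beta))-F(\theta\lambda)$.

The experiment treats each user independently with probability $\rho\in(0,1)$. Treated and control requests then arrive at rates $\theta\rho(\lambda+\beta)$ and $\theta(1-\rho)\lambda$. Their total rate is $\theta\mu$, where $\mu=\lambda+\rho\beta$. We discard types with $\mu_i=0$.

Let $n$ be an upper bound on both $\sum_i\lambda_i$ and $\sum_i(\lambda_i+\beta_i)$, and put

$$\chi^2=\sum_i\beta_i^2/\mu_i.$$

A treatment has *size* $\delta\le1/2$ if $|\beta_i|\le\delta\lambda_i$ for all $i$. In that case $\chi^2\le2\delta^2n$. The $\beta_i$ may have different signs.

**Assumption 1.** The level $\Theta$ is independent of supply and has a density on $(0,1]$ bounded by $\kappa$.

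One can think of $\Theta$ as a market-wide shock, such as weather. The estimand is $\Delta(\Theta)$, the effect at the level that actually occurs. Note that $\kappa\ge1$. Section 4.4 gives a version of our results without this assumption.

### 3.3 The Experimental Data

Let $D$ be the total demand in the experiment. The shadow price of a request $k$ of type $i$ is

$$a_k=\Phi(D,S)-\Phi(D-e_i,S).$$

This is BDL's choice of dual variable, and it is well defined even when the linear program is degenerate. Set $W_k=1/\rho$ if request $k$ is treated and $W_k=-1/(1-\rho)$ otherwise.

**Definition 2 (BDL).** The SP estimator is $\hat\Delta_{\rm SP}=\sum_ka_kW_k$.

## 4 The Shadow Price Estimator in Finite Markets

All proofs not given in the text are in the appendix.

### 4.1 Interference Bias

We first note that a random level does not rescue the other two estimators studied by BDL. Take $n$ demand types, each connected to abundant supply by an arc of capacity one and value one. Let $\lambda_i=1$, $\beta_i=-\delta$ and $\rho=1/2$. Up to $O(\delta^2n)$, the true effect and the means of the standard and Two-LP estimators are, respectively,

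$$-\delta n\,\theta e^{-\theta},\qquad-\delta n\,(1-e^{-\theta}),\qquad-\delta n\,\tfrac\theta2e^{-\theta/2}.$$

Both estimators have first-order bias at every level $\theta\in(0,1]$.

The SP estimator has mean $\theta\beta\cdot\nabla F(\theta\mu)$ at level $\theta$, as BDL show. Its bias is therefore $B_\theta(\lambda+\beta,\mu)-B_\theta(\lambda,\mu)$, where

$$B_\theta(\nu,\mu)=F(\theta\mu)+\theta(\nu-\mu)\cdot\nabla F(\theta\mu)-F(\theta\nu)$$

is the error of the linear approximation to $F$ at the experiment state.

**Theorem 1.** *For every network and all rate vectors $\mu>0$ and $\nu\ge0$,*

$$\int_0^\infty|B_\theta(\nu,\mu)|\,\frac{d\theta}{\theta^2}\;\le\;\sum_i\Big(\nu_i\log\frac{\nu_i}{\mu_i}-\nu_i+\mu_i\Big)\;\le\;\sum_i\frac{(\nu_i-\mu_i)^2}{\mu_i}.\tag{2}$$

*Consequently, under Assumption 1,*

$$\mathbb E\,\Big|\mathbb E[\hat\Delta_{\rm SP}\mid\Theta]-\Delta(\Theta)\Big|\le\kappa\,\big(\rho^2+(1-\rho)^2\big)\chi^2.\tag{3}$$

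The middle term of (2) is the Kullback–Leibler divergence between the two Poisson arrival laws. The absolute value in (3) is taken level by level, so the bound does not rely on positive and negative biases cancelling.

The intuition is that adding demand of any type lowers the shadow price of every type. A treatment of size $\delta$ therefore leaves each expected shadow price between its values at demand levels $\theta(1-\delta)$ and $\theta(1+\delta)$. Each price falls by at most one as the level rises from zero to infinity. At a typical level it thus moves by $O(\delta)$, and this movement multiplies a change in demand of at most $\delta n$.

For example, let $\delta=2\%$, $\rho=1/2$, and $\Theta$ be uniform on $[0.8,1]$. Then (3) is about $0.05\,\delta n$ on every network. Moving to a very asymmetric design roughly doubles the bound. This is consistent with BDL's simulations, in which the estimator remains accurate at $\rho=0.01$.

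### 4.2 Finite-sample Performance

A bias bound is not enough, because a few arrivals can move all shadow prices together. The next result shows that these joint movements are also controlled by $\chi^2$. For a request $k$ of type $i$, let $u_k=\beta_i/\mu_i$, which is the mean of $W_k$ given the type.

**Theorem 2.** *Write $\hat\Delta_{\rm SP}-\Delta(\Theta)=N+R$, where $N=\sum_ka_k(W_k-u_k)$. Under Assumption 1,*

$$\mathbb E[N^2]\le\frac n{\rho(1-\rho)},\qquad\mathbb E|R|\le\kappa\chi^2+7\sqrt{\kappa\chi^2\sqrt n}.$$

For a treatment of size $\delta$ and fixed $\rho$, the total error is $O(\sqrt n+\kappa\delta^2n)$. For fixed $\kappa$, this is $o(\delta n)$ throughout the range $n^{-1/2}\ll\delta\ll1$. Below that range, the effect cannot be measured accurately even without interference.

### 4.3 Confidence Intervals

The matching does not depend on treatment labels. Given the total arrivals, $N$ is therefore a sum of independent terms. This suggests the usual variance estimate $\hat V=\sum_ka_k^2W_k^2$.

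**Theorem 3.** *Consider any sequence of markets satisfying Assumption 1, with $\rho$ fixed, $n\to\infty$ and $\kappa\chi^2=o(\sqrt n)$.*

*(a) If $n/\hat V$ is bounded in probability, then $(\hat\Delta_{\rm SP}-\Delta(\Theta))/\sqrt{\hat V}$ converges in distribution to a standard normal.*

*(b) In all cases, for every $\eta>0$, the interval $\hat\Delta_{\rm SP}\pm(c_\alpha\sqrt{\hat V}+\eta\sqrt n)$ covers $\Delta(\Theta)$ with probability at least $1-\alpha-o(1)$. Here $c_\alpha$ is the $1-\alpha/2$ normal quantile.*

The network may change arbitrarily along the sequence, and the shadow prices need not converge. The small margin in (b) covers markets in which almost all shadow prices vanish.

### 4.4 Beyond Random Demand Levels

Suppose now that the experiment runs at the fixed level $\theta=1$, exactly as in BDL. The platform can still produce an experiment at any lower level by deleting requests at random. For $\gamma\in(0,1/2]$, consider the averaged effect

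$$\bar\Delta_\gamma=\frac1\gamma\int_{1-\gamma}^1\Delta(\theta)\,d\theta,$$

and set $\bar\Delta_0=\Delta(1)$.

Draw $\Theta$ uniformly from $[1-\gamma,1]$ and keep each logged request with probability $\Theta$. Recompute the shadow prices, giving price zero to deleted requests. Let $\bar a_k$ be the expected price of request $k$ under this procedure, given $(D,S)$. It can be approximated by repeating the procedure offline.

**Corollary 1.** *In every market, without Assumption 1, Theorems 2 and 3 hold with $a_k$ replaced by $\bar a_k$, $\Delta(\Theta)$ replaced by $\bar\Delta_\gamma$, and $\kappa=1/\gamma$.*

## 5 Limits of Other Estimators and Designs

### 5.1 The Minimax Error

We now give the platform much more freedom. A *design* is a possibly random vector $(\rho_i)$ of treatment probabilities in $[0,1]$, one per type. It is chosen before demand arrives, and may depend on the network, the supply and the level. Cluster randomization is the case $\rho_i\in\{0,1\}$.

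An *estimator* is any function of the network, the supply, the level, the design, and the request counts by type and arm. Splitting or randomizing supply adds no information in this model, since the resulting matches can be computed from these data. The rates $\lambda$ and $\beta$ are unknown.

**Definition 3.** Let $\Theta$ be uniform on $[1-\gamma,1]$, with $\Theta=1$ if $\gamma=0$. The minimax error is

$$\mathcal R(n,\delta,\gamma)=\sup_{\text{network},\,\pi}\ \inf_{\text{design},\,\hat\Delta}\ \sup_{\lambda,\beta}\ \mathbb E\,|\hat\Delta-\Delta(\Theta)|.$$

The last supremum is over treatments of size $\delta$ with total rate at most $n$ under both global control and global treatment.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $n\ge4$, $n^{-1/2}\le\delta\le1/2$ and $0\le\gamma\le1/2$,*

$$c\left(\sqrt n+\frac{\delta^2n}{(\gamma+\delta)\log^8n}\right)\le\mathcal R(n,\delta,\gamma)\le C\left(\sqrt n+\frac{\delta^2n}{\gamma+\delta}\right).$$

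*The SP estimator with $\rho=1/2$ attains the upper bound. The same bounds hold for estimating $\bar\Delta_\gamma$ from an experiment at level one, with the upper bound attained by the estimator of Corollary 1.*

For fixed $\gamma>0$, error $O(\sqrt n)$ is attainable when $\delta=O(n^{-1/4})$ and unattainable when $\delta\gg n^{-1/4}\log^4n$. The range of Theorem 3 is thus nearly the best possible. In particular, no curvature correction can reduce the worst-case bias to third order. When $\gamma\le\delta$, every method has error of order $\delta n$ up to logarithms. A worst-case guarantee therefore needs demand to vary by more than the treatment moves it.

The lower bound uses a market in which each of many local demand types is slightly above or slightly below its capacity. Flexible users absorb the leftover supply of groups of these types. We choose values so that a group's contribution depends on whether the number of types with leftover supply is even or odd. In a full rollout, the demand counts almost always reveal this parity. With at most half of the traffic, some count in each group is almost always ambiguous, and the parity is lost. The designer cannot treat whole groups together, because the groups are determined by the unknown rates.

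### 5.2 Secondary Metrics

A secondary metric evaluates the optimal flow using a second set of arc weights $\tilde v$, with path totals in $[-1,1]$. Let $\tilde{\mathcal R}(n,\delta,\gamma)$ be the minimax error for the effect on this metric. It is defined as in Definition 3, with $\tilde v$ as part of the network and any rule for breaking ties between optimal flows.

**Theorem 5.** *For all parameters in the range of Theorem 4,*

$$\tilde{\mathcal R}(n,\delta,\gamma)\ge c\,\delta n/\log^6n.$$

*The same bound holds for the effect averaged over levels.*

In the instances used in the proof, the secondary effect is at most $\delta n$. No method then beats the constant estimate zero by more than a polylogarithmic factor. The reason is that secondary shadow prices need not be monotone. They can oscillate as the level changes, so a constant fraction of all levels can be difficult.

The platform can recover second-order accuracy by changing the question slightly. Let $\tilde\Delta_\omega$ be the secondary effect when the platform optimizes $v+\omega\tilde v$, where $v$ denotes the original arc values. Let $\hat\Delta_{{\rm SP},\omega}$ be the SP estimator for that combined objective, computed from the same logs.

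**Corollary 2.** *Under Assumption 1, for $\rho=1/2$ and $0<\Omega\le1$,*

$$\mathbb E\left|\frac{\hat\Delta_{{\rm SP},\Omega}-\hat\Delta_{{\rm SP},0}}\Omega-\frac1\Omega\int_0^\Omega\tilde\Delta_\omega(\Theta)\,d\omega\right|\le\frac{C(\sqrt n+\kappa\chi^2)}\Omega.$$

## 6 Takeaways

The accuracy of the shadow price estimator does not depend on the market being thick. It is enough that the metric is the one being optimized and that the treatment is small relative to the variation in demand. Under these conditions, an ordinary A/B test is nearly minimax optimal, and for sufficiently small treatments its usual error bars are correct. If either condition is dropped, no method has a comparable worst-case guarantee.

Our results concern one matching cycle, so they do not cover supply carried over between cycles by a myopic policy. The lower bound is a statement about rates, and we have not optimized its constants or logarithmic factors. It also leaves open designs that adapt to requests within a cycle.

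## Appendix A. Analysis of the SP estimator: proofs

### A.1 Properties of the value function

The first lemma is classical. We include a proof for completeness.

**Lemma 1.** *Adding one unit of demand or supply increases $\Phi$ by an amount in $[0,1]$. Moreover, for all demand types $i,l$, possibly equal,*

$$\Phi(d+e_i,s)+\Phi(d+e_l,s)\ge\Phi(d,s)+\Phi(d+e_i+e_l,s).$$

*Proof.* Optimal flows may be taken integral. Monotonicity is clear. After one unit is removed, an optimal flow can be made feasible by deleting at most one unit path, whose value is at most one.

For the inequality, add a root $o$ with arcs of capacity $s_j$ to the sources and arcs of capacity $d_i$ from the sinks. Flows become circulations. Let $x$ and $x'$ be integral optima for $d$ and $d+e_i+e_l$. If $x'$ is feasible for $d+e_l$, the claim follows from monotonicity.

Otherwise $x'$ exceeds $x$ on the arc $(i,o)$. Decompose $x'-x$ into simple unit cycles that agree with it in sign on every arc, and let $Z$ be one that uses $(i,o)$. Both $x+Z$ and $x'-Z$ lie between $x$ and $x'$ on every arc. Since $Z$ enters $o$ only once, it increases the flow on no other sink arc. Hence $x+Z$ is feasible for $d+e_i$, and $x'-Z$ is feasible for $d+e_l$. Their total value equals that of $x$ and $x'$. ∎

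Differentiating the Poisson mass function gives

$$\partial_iF(\nu)=\mathbb E[\Phi(D+e_i,S)-\Phi(D,S)]\in[0,1].$$

Differentiating again and using Lemma 1 shows that $H(\nu)=-\nabla^2F(\nu)$ is symmetric with nonnegative entries.

Write $A_i=\Phi(D,S)-\Phi(D-e_i,S)$, with $A_i=0$ if $D_i=0$. The Poisson identity $\mathbb E[D_if(D)]=\nu_i\mathbb E[f(D+e_i)]$ gives

$$\mathbb E[D_iA_i]=\nu_i\,\partial_iF(\nu).\tag{4}$$

**Lemma 2.** *If the demand rates sum to at most $n$, then $\operatorname{Var}\Phi(D,S)\le2n$.*

*Proof.* For a vector $X$ of independent Poisson variables, the Poincaré inequality (Last and Penrose 2017, Theorem 18.7) and the identity above give

$$\operatorname{Var}f(X)\le\mathbb E\sum_lX_l\,\big(f(X)-f(X-e_l)\big)^2.$$

Apply this to $X=(D,S)$. The demand terms sum to at most $\sum_iD_i$. For the supply terms, fix an integral optimal flow. Type $j$ contributes at most $S_j$, and contributes zero unless the flow uses all $S_j$ units. So these terms also sum to at most $\sum_iD_i$. ∎

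### A.2 Bias

*Proof of Theorem 1.* Let $b=\nu-\mu$ and $\mu^t=\mu+tb$, which is positive for $0\le t<1$. By Taylor's formula,

$$B_\theta(\nu,\mu)=\theta^2\int_0^1(1-t)\,b^\top H(\theta\mu^t)\,b\,dt.$$

We have $2|b_ib_l|\le b_i^2\mu^t_l/\mu^t_i+b_l^2\mu^t_i/\mu^t_l$. Since $H$ is symmetric with nonnegative entries,

$$|b^\top H(\theta\mu^t)b|\le\sum_i\frac{b_i^2}{\mu_i^t}\big(H(\theta\mu^t)\mu^t\big)_i=-\sum_i\frac{b_i^2}{\mu^t_i}\,\frac d{d\theta}\big[(\partial_iF)(\theta\mu^t)\big].$$

Because $0\le\partial_iF\le1$, the integral of the right side over $\theta\in(0,\infty)$ is at most $\sum_ib_i^2/\mu_i^t$. By Tonelli's theorem, the left side of (2) is at most

$$\sum_i\int_0^1\frac{(1-t)\,b_i^2}{\mu_i+tb_i}\,dt=\sum_i\Big(\nu_i\log\frac{\nu_i}{\mu_i}-\nu_i+\mu_i\Big).$$

The second inequality in (2) follows from $\mu_i+tb_i\ge(1-t)\mu_i$. Under Assumption 1, we conclude that

$$\mathbb E|B_\Theta(\nu,\mu)|\le\kappa\sum_i(\nu_i-\mu_i)^2/\mu_i.\tag{5}$$

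Given $(\Theta,D,S)$, requests are treated independently, with probability $\rho(\lambda_i+\beta_i)/\mu_i$ for type $i$. Thus $W_k$ has conditional mean $u_k$, and (4) gives $\mathbb E[\hat\Delta_{\rm SP}\mid\Theta]=\Theta\beta\cdot\nabla F(\Theta\mu)$. Applying (5) with $\nu=\lambda$ and $\nu=\lambda+\beta$ yields (3). ∎

### A.3 Finite-sample analysis

*Proof of Theorem 2.* Given $(\Theta,D,S)$, the terms of $N$ are independent and centered. Since $0\le a_k\le1$,

$$\mathbb E[N^2]\le\mathbb E\sum_kW_k^2\le\frac n\rho+\frac n{1-\rho}.$$

For a vector $b$, let $M_b=\sum_i(b_i/\mu_i)D_iA_i$ and $M_b^\circ=M_b-\mathbb E[M_b\mid\Theta]$. Then $R=M_\beta-\Delta(\Theta)$. In view of (3), it remains to bound $\mathbb E|M^\circ_\beta|$. We may assume $\chi^2>0$. Fix $h>0$.

**Step 1: a nonnegative direction.** Suppose $0\le hb_i\le\mu_i$ for all $i$, and condition on $\Theta=\theta$. Form $D'$ by deleting each request of type $i$ independently with probability $hb_i/\mu_i$. Then $D'$ is Poisson with rates $\theta(\mu-hb)$.

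By Lemma 1, marginal values only increase as requests are deleted. Therefore

$$\Phi(D,S)-\Phi(D',S)\ge\sum_i(D_i-D_i')A_i.$$

Let $U$ be the conditional mean of the left side given $(D,S)$. It follows that $X=U-hM_b$ is nonnegative. By (4), $\mathbb EX=B_\theta(\mu-hb,\mu)$.

Nonnegativity gives $\mathbb E|X-\mathbb EX|\le2\mathbb EX$. By Lemma 2, the standard deviation of $U$ is at most $2\sqrt{2n}$. Averaging over $\Theta$ and applying (5), we obtain

$$\mathbb E|M_b^\circ|\le2\kappa h\sum_i\frac{b_i^2}{\mu_i}+\frac{2\sqrt{2n}}h.$$

**Step 2: a general direction.** Write $\beta=b^+-b^-+b^*$ with disjoint supports. Here $b^*$ is the restriction of $\beta$ to the types with $h|\beta_i|>\mu_i$, and $b^\pm$ are the positive and negative parts of the rest. Step 1 applies to $b^\pm$. For the last piece,

$$\mathbb E|M^\circ_{b^*}|\le2\sum_i|b_i^*|\le2h\sum_i(b^*_i)^2/\mu_i.$$

Since $\kappa\ge1$, adding the three bounds gives

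$$\mathbb E|M^\circ_\beta|\le2\kappa h\chi^2+4\sqrt{2n}/h.$$

The minimum over $h$ is $2(8\sqrt2\,\kappa\chi^2\sqrt n)^{1/2}\le7(\kappa\chi^2\sqrt n)^{1/2}$. ∎

*Proof of Theorem 3.* Let $\mathcal G=(\Theta,D,S)$ and $V=\operatorname{Var}(N\mid\mathcal G)$. The terms of $N$ are bounded by a constant depending only on $\rho$. By the Berry–Esseen theorem, when $V>0$ the conditional distribution function of $N/\sqrt V$ is within $O(V^{-1/2})$ of the standard normal one.

Next, $\mathbb E[\hat V\mid\mathcal G]-V=\sum_ka_k^2u_k^2$ has mean at most $\chi^2=o(n)$, and $\mathbb E\operatorname{Var}(\hat V\mid\mathcal G)=O(n)$. Hence $\hat V-V=o_P(n)$, and so $\sqrt{\hat V}-\sqrt V=o_P(\sqrt n)$. Theorem 2 gives $R=o_P(\sqrt n)$. Part (a) now follows from Slutsky's lemma.

For (b), consider two cases. On the event $V\ge\sqrt n$, we have $\mathbb P(|N|\le c_\alpha\sqrt V\mid\mathcal G)\ge1-\alpha-o(1)$. On its complement, Chebyshev's inequality gives $\mathbb P(|N|\le\eta\sqrt n/2\mid\mathcal G)\ge1-o(1)$. The remaining margin $\eta\sqrt n/2$ absorbs $R$ and $c_\alpha(\sqrt{\hat V}-\sqrt V)$. ∎

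*Proof of Corollary 1.* The retained requests form an experiment at level $\Theta$, which satisfies Assumption 1 with $\kappa=1/\gamma$. Let $R$ be its remainder in Theorem 2. The new remainder is

$$\sum_k\bar a_ku_k-\bar\Delta_\gamma=\mathbb E[R\mid D,S],$$

so it obeys the same bound by Jensen's inequality. The arguments for $N$ and $\hat V$ used only that the prices lie in $[0,1]$ and are determined by $(D,S)$. This is also true of the $\bar a_k$. ∎

*Proof of Corollary 2.* For fixed $(d,s)$, the optimal value for the objective $v+\omega\tilde v$ is convex and piecewise linear in $\omega$. Except at finitely many points, its derivative is the secondary value of any optimal flow. Integrating over $\omega$ and taking expectations gives

$$\int_0^\Omega\tilde\Delta_\omega(\theta)\,d\omega=\Delta_\Omega(\theta)-\Delta_0(\theta),$$

where $\Delta_\omega$ is the effect on the combined objective. Paths have combined value at most two. Apply Theorem 2 to both terms after halving the values. ∎

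## Appendix B. Minimax bounds: proofs

The upper bounds in Theorem 4 follow from Theorem 2 and Corollary 1 when $\gamma\ge\delta$. When $\gamma<\delta$, the bound on $N$ is unchanged, and $\mathbb E|R|\le2\sum_i|\beta_i|\le2\delta n$.

We prove the lower bounds in Theorems 4 and 5 together. All networks below have one supply type. Supply carries no information about demand rates, and as its rate grows the estimands converge to their values under unlimited supply. Since Definition 3 takes a supremum over $\pi$, we may treat supply as unlimited.

### B.1 The sampling term

Take one demand type, served by an uncapacitated arc with primary and secondary value one. Let $\lambda=n/2$ and $\beta=\pm\sqrt n/8$. Both treatments have size $\delta$, and their effects differ by at least $\sqrt n/8$ at every level in $[1/2,1]$.

Under any design, the divergence between the two laws of the treated count is at most

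$$\frac{(\sqrt n/4)^2}{n/2-\sqrt n/8}\le\frac16.$$

By Pinsker's inequality, their total variation distance is below $1/2$. All the minimax errors under consideration are therefore at least $c\sqrt n$. This also proves both theorems for bounded $n$, so from now on $n$ exceeds a large absolute constant.

### B.2 The construction

Let $L$ be the smallest even integer that is at least $(\log n)^{5/2}$. Set

$$z^2=5.5\log\log n,\qquad\varepsilon=\delta/100,\qquad m=z^2/\varepsilon^2,\qquad\bar m=\lceil m\rceil,$$

$$w=\Big\lceil\frac{\sqrt m}{30L}\Big\rceil,\qquad P=\lceil2\varepsilon m\rceil,\qquad r=\Big\lfloor\frac n{10Lm}\Big\rfloor.$$

Note that $\varepsilon m=z\sqrt m$ and $1\le w\le\varepsilon m/100$. If $r=0$, then $\delta n=O(z\sqrt{Ln})$, and Section B.1 already proves both theorems. So assume $r\ge1$, which gives $r\ge n/(20Lm)$.

**The networks.** There are $rL$ *local* demand types. Local type $j$ has $\bar m$ *slots* $(j,q)$, for $q=1,\dots,\bar m$. A slot is a node fed from the source by an arc of capacity one, with an arc to sink $j$. Slots whose index lies in a set $Q$ are *shared*.

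For every set $J$ of $L$ local types there is a *flexible* demand type $J$. It has a collector node that can draw from the shared slots of all $j\in J$. Parallel arcs of capacity one, indexed by $x=1,\dots,L|Q|$, lead from the collector to sink $J$. All values not specified below are zero.

*Network I, for Theorem 4.* The last $w$ slots are shared. Each arc from a slot to its local sink has value one. Parallel arc $x$ has value $g(x)-g(x-1)$, where

$$g(x)=x-\frac{x^2}{4Lw}+A\Big(\cos\frac{\pi x}w-1\Big),\qquad A=\frac w{2\pi^2L}.$$

On $[0,Lw]$ we have $g''(x)=-(1+\cos(\pi x/w))/(2Lw)\le0$, and $g'$ falls from $1$ to $1/2$.

*Network II, for Theorem 5.* Slot $q$ is shared if $(\bar m-q)\bmod P<w$. The arc from slot $(j,q)$ to sink $j$ has value $1-q/(2\bar m)$. Parallel arc $x$ has primary value $1/(4\bar mx)$ and secondary value $g(x)-g(x-1)$, where now

$$g(x)=A\Big(\cos\frac{\pi x}w-1\Big),\qquad A=\frac w\pi.$$

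In both networks, $g$ is 1-Lipschitz and equals $A\cos(\pi x/w)$ plus a polynomial of degree at most two. Also $A\ge1/(20L)$.

In Network I, some optimal flow gives each local type $j$ its first $\min(D_j,\bar m)$ slots. This is because local requests are worth at least as much as flexible ones, and the shared slots come last.

In Network II, every optimal flow has this property. It suffices to check integral flows. If type $j$ skips one of those slots, it either uses a later slot or has an unserved request. Giving it the skipped slot gains at least $1/(2\bar m)$ and loses at most $1/(4\bar m)$.

Let $y(d)=|\{q\in Q:q>d\}|$ be the number of shared slots left over by $d$ local requests. If the flexible types that are present are disjoint sets, then type $J$ contributes

$$g\big(\min(D_J,Y_J)\big),\qquad Y_J=\sum_{j\in J}y(D_j),\tag{6}$$

to the metric of interest. In Network I, the metric also includes $\sum_j\min(D_j,\bar m)$. In both networks, it changes by at most one when one local request is added.

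**The priors.** For $\xi\in\{+1,-1\}$, define a prior $\mathbb P_\xi$ as follows.

1. Choose one of the two arms uniformly at random, and call it the *perturbed* arm.
2. Partition the local types uniformly at random into $r$ groups of size $L$.
3. Independently for each group $J$, draw signs $(\sigma_j)_{j\in J}$ uniformly subject to $\prod_{j\in J}\sigma_j=\xi$.

Local type $j$ has rate $m(1+\varepsilon\sigma_j)$ under the perturbed arm and rate $m$ under the other arm. Under both arms, flexible type $J$ has rate $8Lm$ if $J$ is a group, and rate zero otherwise. The total rate is at most $10rLm\le n$, and the treatment has size $\delta$. Any $L-1$ signs in a group are independent and uniform under both priors.

Let $T(\theta)$ be the expected metric under a full rollout of the perturbed arm, minus that under the other arm. We reveal the perturbed arm and the partition to the estimator after the design has been chosen. Estimating the treatment effect is then the same as estimating $T$.

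### B.3 The two priors produce similar data

**Lemma 3.** *For every design and level there is an event $\mathcal E$ of probability at least $1/3$, determined by the design, the perturbed arm and the partition, with the following property. Given these variables, on $\mathcal E$, the laws of the data under the two priors are within total variation distance $1/2$.*

*Proof.* Call a local type *scarce* if the design assigns it to the perturbed arm with probability at most $1/2$. Each type is scarce for at least one choice of perturbed arm. So with probability at least $1/2$, at least half of the local types are scarce.

In that case, Hoeffding's inequality for sampling without replacement shows that every group contains at least $L/4$ scarce types, except with probability $re^{-L/8}=o(1)$. Let $\mathcal E$ be the event that every group does.

The count of a scarce type in the perturbed arm has mass function $p_{\sigma_j}$, where $p_\pm$ is Poisson with mean $a(1\pm\varepsilon)$ for some $a\le m/2$. Put

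$$a'=a\sqrt{1-\varepsilon^2},\qquad X\sim\text{Poisson}(a'),\qquad\ell(x)=x\log\frac{1+\varepsilon}{1-\varepsilon}-2a\varepsilon.$$

Since $\min(p_+,p_-)=\sqrt{p_+p_-}\,e^{-|\ell|/2}$, Jensen's inequality gives

$$\sum_x\min(p_+(x),p_-(x))=e^{-(a-a')}\,\mathbb E e^{-|\ell(X)|/2}\ge\exp\big(-(a-a')-\tfrac12\mathbb E|\ell(X)|\big).$$

As $\varepsilon\le0.005$ and $a\varepsilon^2\le z^2/2$, we have $a-a'\le0.251z^2$. Bounding the mean and standard deviation of $\ell(X)$ gives

$$\mathbb E|\ell(X)|\le a\varepsilon^3+2.01\varepsilon\sqrt a\le0.003z^2+1.5z.$$

For large $n$, the overlap is therefore at least $p_0=e^{-0.26z^2}=(\log n)^{-1.43}$.

We may thus generate each scarce count so that, independently with probability $p_0$, it is drawn from a law that does not depend on its sign. If this happens for some type in a group, the data of that group depend on at most $L-1$ signs. They then have the same law under both priors. On $\mathcal E$, this happens in every group except with probability at most

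$$r(1-p_0)^{L/4}\le n\exp\big(-(\log n)^{1.07}/4\big)=o(1).\qquad∎$$

### B.4 The two priors produce different effects

Let $G(\theta)=\mathbb E_+T(\theta)-\mathbb E_-T(\theta)$. By symmetry, conditioning on the perturbed arm and the partition does not change these means.

Call a level $\theta\in[0.99,1]$ *critical* if

$$m-kP-\varepsilon m/100\le\theta m\le m-kP,$$

where $k=0$ in Network I and $k$ is any nonnegative integer in Network II. Let $p$ be the probability that $\Theta$ is critical.

In Network I, $p\ge c\delta/(\gamma+\delta)$. In Network II, critical intervals of length $\varepsilon/100$ recur with period $P/m\le3\varepsilon$, starting from level one. Hence $p\ge c$.

**Lemma 4.** *We have $\mathbb E\,G(\Theta)\ge prA/4$. Moreover, for each $\theta\in[1/2,1]$, the standard deviation of $T(\theta)$ under either prior is at most $z\sqrt n$.*

*Proof.* **Step 1: only the parity term differs.** Fix $\theta\in[1/2,1]$. For a group $J$, we have $Y_J\le2Lm$, while $D_J$ has mean at least $4Lm$. By a Chernoff bound, replacing (6) with $g(Y_J)$ changes its mean by at most $2Lm\,e^{-Lm/2}\le2^{-L}$.

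Terms that involve at most two local types have the same mean under both priors. Only the cosine remains. Let $X_\pm$ be Poisson with mean $\theta m(1\pm\varepsilon)$, and define

$$\varphi_\pm=\mathbb E\,e^{\mathrm i\pi y(X_\pm)/w},\qquad\zeta=\frac{\varphi_+-\varphi_-}2,\qquad\zeta'=\frac{\varphi_++\varphi_-}2.$$

Then

$$\mathbb E_\xi\,e^{\mathrm i\pi Y_J/w}=\mathbb E_\xi\prod_{j\in J}(\zeta'+\sigma_j\zeta)=(\zeta')^L+\xi\zeta^L.$$

It follows that

$$G(\theta)=r\big(2A\operatorname{Re}\zeta^L+O(2^{-L})\big).\tag{7}$$

**Step 2: the difference is never significantly negative.** The number $y(d)$ is a multiple of $w$ unless $d$ lies in one of $w-1$ residue classes modulo $P$.

The mass function of $X_\pm$ is unimodal. Its mean is at least $0.49m$, so by Stirling's formula its maximum is at most $m^{-1/2}$. Each residue class therefore has probability at most $1/P+2m^{-1/2}\le3m^{-1/2}$. Hence

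$$|\operatorname{Im}\zeta|\le3(w-1)/\sqrt m\le1/(10L).$$

If $|\zeta|\ge1/2$, then $\zeta$ makes an angle of at most $1/L$ with the real axis. Since $L$ is even, this gives $\operatorname{Re}\zeta^L\ge|\zeta|^L\cos1$. Otherwise $|\zeta^L|\le2^{-L}$. In both cases,

$$\operatorname{Re}\zeta^L\ge\tfrac12|\zeta|^L-2^{1-L}.\tag{8}$$

**Step 3: the difference is large at critical levels.** By Bernstein's inequality, $X_\pm$ is within $0.97\varepsilon m$ of its mean except with probability at most

$$2e^{-0.46z^2}=2(\log n)^{-2.53}=o(1/L).$$

At a critical level, outside these exceptional events,

$$X_+-(m-kP)\in[0.01\,\varepsilon m,\ 1.97\,\varepsilon m],\qquad X_--(m-kP)\in[-1.98\,\varepsilon m,\ -0.02\,\varepsilon m].$$

Since $1\le w\le\varepsilon m/100$ and $P\ge2\varepsilon m$, we get

$$\bar m-X_+\in[(k-1)P+w,\ kP],\qquad\bar m-X_-\in[kP+w,\ (k+1)P].$$

Thus $y(X_+)=kw$ and $y(X_-)=(k+1)w$. So $|\zeta|=1-o(1/L)$, and $|\zeta|^L\ge1/2$.

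Combining this with (7), (8) and $A\ge1/(20L)$ gives

$$\mathbb E\,G(\Theta)\ge rA\big(p/2-O(L2^{-L})\big).$$

The first claim follows, because $p\ge cn^{-1/2}$ is much larger than $L2^{-L}$.

**Step 4: concentration.** Given the perturbed arm and the partition, $T(\theta)$ is a function of $r(L-1)$ independent signs. Its law does not depend on this conditioning. Flipping one of these signs also flips the last sign of its group. This changes two rates by $2\varepsilon m$ each, and so changes $T(\theta)$ by at most $4\varepsilon m$. The Efron–Stein inequality gives

$$\operatorname{Var}T(\theta)\le4rL\varepsilon^2m^2=4z^2rLm\le z^2n.\qquad∎$$

### B.5 Completing the proofs

*Proof of the lower bounds in Theorems 4 and 5.* Condition on $\Theta=\theta$, the design, the perturbed arm and the partition, and suppose that $\mathcal E$ holds. By Lemmas 3 and 4, every estimator $\hat T$ satisfies

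$$\sum_{\xi=\pm1}\mathbb E_\xi|\hat T-T(\theta)|\ \ge\ \sum_{\xi=\pm1}\mathbb E_\xi\big|\hat T-\mathbb E_\xi T(\theta)\big|-2z\sqrt n\ \ge\ \tfrac12|G(\theta)|-2z\sqrt n.$$

Now average over $\xi$ and the conditioning variables. The worst-case error is at least

$$\tfrac1{12}\mathbb E|G(\Theta)|-z\sqrt n\ \ge\ prA/48-z\sqrt n.$$

For the averaged estimand, apply the same argument to data at level one. The two prior means differ by $\mathbb E\,G(\Theta)$, and the bound on the standard deviation still holds by Minkowski's inequality. We obtain the same final bound.

Each minimax error is also at least $c\sqrt n$, by Section B.1. Combining the two bounds shows that it is at least $c'prA/z$ for an absolute constant $c'>0$. Finally,

$$rw\ge\frac n{20Lm}\cdot\frac{\sqrt m}{30L}=\frac{\varepsilon n}{600L^2z}.$$

In Network I, this gives

$$\frac{prA}z\ge\frac{c\,\delta^2n}{(\gamma+\delta)L^3z^2},\qquad\text{where }L^3z^2=O(\log^8n).$$

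In Network II, it gives

$$\frac{prA}z\ge\frac{c\,\delta n}{L^2z^2},\qquad\text{where }L^2z^2=O(\log^6n).\qquad∎$$
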